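# On the exponential decay of Laguerre coefficients of multivariate gamma convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Laverny, Masiello, Maume-Deschamps and Rullière (2021) states that the Laguerre coefficients of well-behaved gamma convolutions decay exponentially, with a uniform constant. This statement is false, so no proof at full strength exists: for the gamma distribution with shape $3/2$, the $k$-th coefficient has order $k^{-3/2}$. We determine exactly the families of gamma convolutions on which the announced bound holds. On all of them, we prove it by one elementary estimate, with an explicit constant. We also recover the consistency result that was derived from the theorem, for every gamma convolution with a square-integrable density and with a fixed number of coefficients.

## 1. Introduction

Generalized gamma convolutions go back to Thorin's work on infinite divisibility, and Bondesson's monograph [3] is the standard account. Their densities are rarely explicit, which makes them hard to fit. Laverny, Masiello, Maume-Deschamps and Rullière [9] proposed to fit finite multivariate gamma convolutions by matching Laguerre coefficients. Their main theorem bounds these coefficients exponentially under a condition called $\varepsilon$-well-behavior. From it they deduce the consistency of their estimator, a result used again in [8]. We know of no later proof or correction of the theorem.

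The tools involved are classical. The generating function of the Laguerre coefficients is obtained from the Laplace transform by a Möbius change of variable. This fact underlies the Tricomi–Widder inversion method, whose possible slow convergence is discussed by Abate, Choudhury and Whitt [1]. It is the starting point of [9], and ours too. In one variable, non-integer powers are known to have algebraically decaying coefficients, see Weniger [12], while gamma mixtures with integer shapes have geometrically decaying ones, see Comte and Genon-Catalot [5].

We show that the theorem of [9] fails for four independent reasons, one of which is this classical effect of non-integer powers. We then show that there is no other obstruction. Once the four are excluded, the bound follows in a few lines, with no study of singularities and no Cauchy inequality. The corrected statement requires independent marginals, so it is too narrow to support the estimator. We therefore prove consistency by another route.

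Section 2 recalls the claim and refutes it. Section 3 proves the corrected theorem and the consistency. Section 4 illustrates each obstruction, and Section 5 concludes. Statements of [9] are numbered as in its arXiv version.

## 2. Gamma convolutions and their Laguerre coefficients

Bold letters denote vectors and matrices, and $\mathbf s_i$ is the $i$-th row of $\mathbf s$. For a nonnegative vector, $|\mathbf x|=x_1+\dots+x_d$. We write $\mathbf x^{\mathbf k}=\prod_j x_j^{k_j}$, and inequalities between vectors hold componentwise. The map
$$h(y)=\frac{y+1}{y-1}$$
is an involution of $\mathbb C\setminus\{1\}$, which we apply componentwise to vectors. As in [9], $|h(1)|=\infty$.

### 2.1. Definitions and the claimed bound

**Definition 2.1.1 (Gamma convolutions).** Let $\alpha_1,\dots,\alpha_n>0$ and $\mathbf s_1,\dots,\mathbf s_n\in\mathbb R_+^d\setminus\{\mathbf 0\}$. We denote by $\mathcal G_{d,n}(\boldsymbol\alpha,\mathbf s)$ the law of $\mathbf X=\sum_i Z_i\mathbf s_i$, where the $Z_i$ are independent gamma variables with shapes $\alpha_i$ and unit scale. Its Thorin measure is $\sum_i\alpha_i\delta_{\mathbf s_i}$, and its *marginal masses* are
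$$\beta_j=\sum_{i:\,s_{i,j}>0}\alpha_i,\qquad j=1,\dots,d.$$

A factor with zero shape or zero row does not affect the law, and is always discarded. When all $t_j$ have nonpositive real part, the moment generating function is, with principal powers,
$$M(\mathbf t)=\mathbb E\,e^{\langle\mathbf t,\mathbf X\rangle}=\prod_{i=1}^n\bigl(1-\langle\mathbf s_i,\mathbf t\rangle\bigr)^{-\alpha_i}.$$

**Definition 2.1.2 (Laguerre coefficients).** Let $L_k$ be the Laguerre polynomials, $\varphi_k(x)=\sqrt2\,e^{-x}L_k(2x)$ and $\varphi_{\mathbf k}(\mathbf x)=\prod_j\varphi_{k_j}(x_j)$. The Laguerre coefficients of $\mathbf X$ are $a_{\mathbf k}=\mathbb E\,\varphi_{\mathbf k}(\mathbf X)$, for $\mathbf k\in\mathbb N^d$.

**Definition 2.1.3 (Well-behavior, [9, Definition 3.2.3]).** Call $I\subseteq\{1,\dots,n\}$ a *majority* if $\sum_{i\in I}\alpha_i>\sum_{i\notin I}\alpha_i$. The model is $\varepsilon$-well-behaved ($\varepsilon$-w.b.) if $|\boldsymbol\alpha|>1$ and, for every majority $I$, every complex solution of the system $\langle\mathbf s_i,\mathbf t\rangle=1$, $i\in I$, has a coordinate with $|h(t_j)|>1+\varepsilon$.

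Two other formulations appear in [9], both with $|\boldsymbol\alpha|>1$. For $d=1$, all scales are required to lie in $]\frac{\varepsilon}{2+\varepsilon},\frac{2+\varepsilon}{\varepsilon}[$. In the *rank form* [9, Property 3.2.4(iii)], the rows of every majority must span $\mathbb R^d$. Our counterexamples satisfy every formulation that applies to them.

**Claim 2.1.4 ([9, Theorem 3.2.1]).** *Given $d$ and $\varepsilon>\varepsilon'>0$, one finite constant $B=B(d,\varepsilon')$ gives*
$$|a_{\mathbf k}|\le B\,(1+\varepsilon')^{-|\mathbf k|}\qquad\text{for all }\mathbf k\in\mathbb N^d\tag{1}$$
*for all $d$-variate $\varepsilon$-w.b. gamma convolutions.*

### 2.2. The generating function

We use two classical facts [10, (5.1.9) and (7.21.3)]. For $x\ge0$ and $|y|<1$,
$$\sum_{k\ge0}L_k(x)y^k=\frac{e^{-xy/(1-y)}}{1-y}\qquad\text{and}\qquad|L_k(x)|\le e^{x/2}.$$
They give $\sum_k\varphi_k(x)y^k=\sqrt2\,(1-y)^{-1}e^{xh(y)}$ and $|\varphi_k|\le\sqrt2$. We may therefore multiply over the coordinates and take expectations term by term. On the open unit polydisc, we obtain the formula used in [9]:
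$$R(\mathbf y):=\sum_{\mathbf k}a_{\mathbf k}\mathbf y^{\mathbf k}=\prod_{j=1}^d\frac{\sqrt2}{1-y_j}\;\prod_{i=1}^n\bigl(1-\langle\mathbf s_i,h(\mathbf y)\rangle\bigr)^{-\alpha_i}.\tag{2}$$
When $d=1$, put $q_i=\frac{1-s_i}{1+s_i}\in\,]-1,1[$. Since $1-s_ih(y)=(1+s_i)(1-q_iy)/(1-y)$,
$$R(y)=\sqrt2\,(1-y)^{|\boldsymbol\alpha|-1}\prod_{i=1}^n(1+s_i)^{-\alpha_i}(1-q_iy)^{-\alpha_i}.\tag{3}$$

**Example 2.2.1 (Claim 2.1.4 is false).** The law $\mathcal G_{1,1}(3/2,1)$, with density $2\sqrt{x/\pi}\,e^{-x}$, is $\varepsilon$-w.b. for every $\varepsilon>0$. By (3), $R(y)=\frac12\sqrt{1-y}$. Hence
$$a_k=-\frac{1}{2(2k-1)4^k}\binom{2k}{k}\sim-\frac{1}{4\sqrt\pi}\,k^{-3/2},$$
and (1) fails for every $B$ and every $\varepsilon'>0$.

## 3. Corrected statements

### 3.1. The exact range of exponential decay

The next theorem describes all the cases in which the conclusion of Claim 2.1.4 is true. It does not assume well-behavior, and the family may consist of a single law.

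**Theorem 3.1.1 (Characterization of exponential decay).** *Let $\varepsilon>0$ and let $\mathcal F$ be a family of $d$-variate gamma convolutions. The following statements are equivalent.*

*(i) For each $\varepsilon'\in\,]0,\varepsilon[$, there is a finite $B$ such that (1) holds throughout $\mathcal F$.*

*(ii) The members of $\mathcal F$ satisfy four conditions:*

- *(a) each row $\mathbf s_i$ has exactly one nonzero entry;*
- *(b) the nonzero entries of $\mathbf s$ lie in $\left[\frac{\varepsilon}{2+\varepsilon},\frac{2+\varepsilon}{\varepsilon}\right]$;*
- *(c) the marginal masses $\beta_1,\dots,\beta_d$ are positive integers;*
- *(d) the total mass $|\boldsymbol\alpha|$ is bounded on $\mathcal F$.*

*Moreover, under (a), (b) and (c), for every $\varepsilon'\in\,]0,\varepsilon[$,*
$$\sum_{\mathbf k\in\mathbb N^d}|a_{\mathbf k}|\,(1+\varepsilon')^{|\mathbf k|}\le\left(\frac{(2+\varepsilon')(1+\varepsilon)}{\varepsilon-\varepsilon'}\right)^{|\boldsymbol\alpha|}.\tag{4}$$

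The bound (4) uses only (3). The following lemma is needed only for the necessity of the conditions. Let $D=\{y\in\mathbb C:|y|<1+\varepsilon\}$ and $U=D\setminus\{1\}$.

**Lemma 3.1.2 (A modulus identity).** *If the series $R$ converges absolutely on $D^d$, then for all $\mathbf y\in U^d$,*
$$|R(\mathbf y)|\;\prod_{j=1}^d|1-y_j|\;\prod_{i=1}^n\bigl|1-\langle\mathbf s_i,h(\mathbf y)\rangle\bigr|^{\alpha_i}=2^{d/2}.\tag{5}$$

*Proof.* If a holomorphic function on a connected open subset of $\mathbb C^d$ is not identically zero, then the set where it does not vanish is connected and dense [7, Chapter I]. Apply this on $U^d$ to $P(\mathbf y)=\prod_i(1-\langle\mathbf s_i,h(\mathbf y)\rangle)$, for which $P(\mathbf 0)>0$. The square of the left side of (5) is real analytic on $\{P\ne0\}$, and equals $2^d$ near $\mathbf 0$ by (2). It therefore equals $2^d$ on $\{P\neq0\}$, and on all of $U^d$ by continuity. ∎

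*Proof of Theorem 3.1.1.* **The bound.** Under (a), the coordinates of $\mathbf X$ are independent and $|\boldsymbol\alpha|=\sum_j\beta_j$. Both sides of (4) then factor over the coordinates, so we may take $d=1$.

Let $r=1+\varepsilon'$. By (c), the factor $(1-y)^{|\boldsymbol\alpha|-1}$ in (3) is a polynomial. Condition (b) says that $|q_i|\le1/(1+\varepsilon)$. Replace the Taylor coefficients of each factor of (3) by their absolute values and evaluate at $r$. This gives
$$\sum_k|a_k|r^k\le\sqrt2\,(1+r)^{|\boldsymbol\alpha|-1}\prod_i(1-|q_i|r)^{-\alpha_i}\le\left(\frac{1+r}{1-r/(1+\varepsilon)}\right)^{|\boldsymbol\alpha|},$$
which is (4). Together with (d), it proves (i).

**Necessity of the conditions.** Assume (i). Then $R$ converges absolutely on $D^d$, and (5) holds. No factor in (5) can vanish, so $\langle\mathbf s_i,\mathbf t\rangle\neq1$ whenever all coordinates of $\mathbf t$ lie in
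$$T=h(U)=\{t\in\mathbb C:|t+1|<(1+\varepsilon)|t-1|\}.$$
This set contains $0$ and every $t$ of large enough modulus.

(a) Suppose that $s_{i,j}>0$ and $s_{i,l}>0$ with $j\ne l$. Take $t_j$ large, $t_l=(1-s_{i,j}t_j)/s_{i,l}$, and all other coordinates zero. Then $\mathbf t\in T^d$ and $\langle\mathbf s_i,\mathbf t\rangle=1$, a contradiction.

(b) If $\sigma$ is the nonzero entry of $\mathbf s_i$, then $1/\sigma\notin T$. This reads $1+\sigma\ge(1+\varepsilon)|1-\sigma|$, which is (b).

(c) Let $y_j\to1$, the other coordinates being zero. Since $|h(y_j)|\sim2/|1-y_j|$, (5) gives $|R(\mathbf y)|\sim c\,|1-y_j|^{\beta_j-1}$ for some $c>0$. As $R$ is holomorphic at $y_j=1$, the exponent $\beta_j-1$ is an order of vanishing, hence a nonnegative integer.

(d) Fix $1<\rho<1+\varepsilon'<1+\varepsilon$, and put $\eta=\frac{\varepsilon}{2+\varepsilon}$ and $\tau=h(-\rho)=\frac{\rho-1}{\rho+1}\in\,]0,\eta[$. At $\mathbf y=(-\rho,\dots,-\rho)$, conditions (a) and (b) give $0<1-\langle\mathbf s_i,h(\mathbf y)\rangle\le1-\eta\tau$. By (5) and (1),
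$$\Bigl(\frac{\sqrt2}{1+\rho}\Bigr)^d(1-\eta\tau)^{-|\boldsymbol\alpha|}\le|R(\mathbf y)|\le B\Bigl(1-\frac{\rho}{1+\varepsilon'}\Bigr)^{-d}.$$
Hence $|\boldsymbol\alpha|$ is bounded on $\mathcal F$. ∎

**Remark 3.1.3 (Where the original proof breaks).** Three steps of the argument in [9] are invalid.

1. Analyticity of $R$ at $\mathbf 1$ is inferred from the decay of $M\circ h$. This does not exclude a branch point, and (c) is lost.
2. For $d>1$, only the singularities attached to majorities are examined. Every single hyperplane $\langle\mathbf s_i,\mathbf t\rangle=1$ is singular, and (a) and (b) are lost.
3. A supremum of $R$ over all $\varepsilon$-w.b. models is taken to be finite, and (d) is lost.

### 3.2. Consistency without decay

Let $\mathbf X_1,\mathbf X_2,\dots$ be i.i.d. with law $\mathcal G_{d,n}(\boldsymbol\alpha^0,\mathbf s^0)$. The estimator of [9] minimizes, over well-behaved models, the loss
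$$\mathcal L_{\mathbf m}(\boldsymbol\alpha,\mathbf s)=\sum_{\mathbf k\le\mathbf m}\bigl(\widehat a_{\mathbf k}-a_{\mathbf k}(\boldsymbol\alpha,\mathbf s)\bigr)^2,\qquad\widehat a_{\mathbf k}=\frac1N\sum_{l=1}^N\varphi_{\mathbf k}(\mathbf X_l).$$
Its $L_2$ consistency [9, Property 3.3.2] is derived by letting $N\to\infty$ and then $\mathbf m\to\infty$, with Claim 2.1.4 controlling the discarded coefficients. We show that the second limit is unnecessary.

**Property 3.2.1 (Consistency at fixed truncation).** *Assume that the true law has a density $f\in L_2$, and fix $\mathbf m\ge(2n,\dots,2n)$. For each $N$, let $(\hat{\boldsymbol\alpha},\hat{\mathbf s})$ have at most $n$ factors and satisfy $\mathcal L_{\mathbf m}(\hat{\boldsymbol\alpha},\hat{\mathbf s})\le\mathcal L_{\mathbf m}(\boldsymbol\alpha^0,\mathbf s^0)$. Almost surely, the estimated law has a density $\hat f_N\in L_2$ for all large $N$, and $\|\hat f_N-f\|_2\to0$.*

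This covers global minimizers over any set of parameters containing the true ones. The proof uses the following lemma.

**Lemma 3.2.2 (Square integrability).** *The law $\mathcal G_{d,n}(\boldsymbol\alpha,\mathbf s)$ has a density $f_{\boldsymbol\alpha,\mathbf s}\in L_2$ if and only if*
$$\gamma:=\min_V\ \frac{1}{d-\dim V}\sum_{i:\,\mathbf s_i\notin V}\alpha_i>\frac12,$$
*where $V$ ranges over the linear subspaces of $\mathbb R^d$ other than $\mathbb R^d$. These parameters form a relatively open set, on which $(\boldsymbol\alpha,\mathbf s)\mapsto f_{\boldsymbol\alpha,\mathbf s}$ is continuous in $L_2$.*

The lemma is proved in Appendix A.

*Proof of Property 3.2.1.* By the triangle inequality and the strong law of large numbers, almost surely,
$$\sum_{\mathbf k\le\mathbf m}\bigl(a_{\mathbf k}(\hat{\boldsymbol\alpha},\hat{\mathbf s})-a_{\mathbf k}(\boldsymbol\alpha^0,\mathbf s^0)\bigr)^2\le4\,\mathcal L_{\mathbf m}(\boldsymbol\alpha^0,\mathbf s^0)\to0.$$
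Fix such an outcome. It suffices to show that every subsequence has a further subsequence along which the conclusion holds.

We first pass to moments. The functions $\varphi_{\mathbf k}$ with $|\mathbf k|\le2n$ span the same space as the functions $\mathbf x^{\mathbf k}e^{-|\mathbf x|}$ with $|\mathbf k|\le 2n$. So the derivatives of order at most $2n$ of the estimated $M$ at $-\mathbf 1$ converge to the true ones. The same then holds for $K=\ln M$. Following [9], put $\mathbf x_i=\mathbf s_i/(1+|\mathbf s_i|)$. Differentiation gives
$$K^{(\mathbf k)}(-\mathbf 1)=(|\mathbf k|-1)!\sum_i\alpha_i\mathbf x_i^{\mathbf k},\qquad\mathbf k\neq\mathbf 0.$$
Hence the moments of degree at most $2n-1$ of $\hat\xi=\sum_i\hat\alpha_i|\hat{\mathbf x}_i|\,\delta_{\hat{\mathbf x}_i}$, including its mass, converge to those of the corresponding true measure $\xi^0$.

Next we identify the limit, by the classical uniqueness argument of Prony's method. Extract a subsequence along which the number of factors is constant, $\hat{\mathbf x}_i\to\mathbf x_i^*$ and $\hat\alpha_i|\hat{\mathbf x}_i|\to w_i$. The signed measure $\sum_iw_i\delta_{\mathbf x_i^*}-\xi^0$ is carried by at most $2n$ points and annihilates all polynomials of degree at most $2n-1$. For each of these points, some product of at most $2n-1$ affine functions is nonzero there and vanishes at the others. The signed measure is therefore zero.

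Let $I=\{i:w_i>0\}$. For $i\in I$, the point $\mathbf x_i^*$ is an atom of $\xi^0$, so $0<|\mathbf x_i^*|<1$. Consequently,
$$\hat\alpha_i\to\frac{w_i}{|\mathbf x_i^*|}\qquad\text{and}\qquad\hat{\mathbf s}_i\to\frac{\mathbf x_i^*}{1-|\mathbf x_i^*|}\qquad(i\in I),$$
and these limits define the true Thorin measure.

Finally, write the estimated vector as an independent sum $\mathbf Y_N+\mathbf W_N$, where $\mathbf Y_N$ collects the factors in $I$. By Lemma 3.2.2, $\mathbf Y_N$ eventually has a density $g_N$, and $g_N\to f$ in $L_2$. Both $\mathbb E\,e^{-|\mathbf Y_N+\mathbf W_N|}$ and $\mathbb E\,e^{-|\mathbf Y_N|}$ tend to the true value $M(-\mathbf 1)>0$. Thus $\mathbb E\,e^{-|\mathbf W_N|}\to1$, and $\mathbf W_N\to\mathbf 0$ in probability. Since $\hat f_N=\mathbb E\,g_N(\cdot-\mathbf W_N)$, Minkowski's inequality and the continuity of translations in $L_2$ give
$$\|\hat f_N-f\|_2\le\|g_N-f\|_2+\mathbb E\,\|f(\cdot-\mathbf W_N)-f\|_2\to0.\qquad∎$$

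**Remark 3.2.3 (The assumption $f\in L_2$).** The proof in [9] also needs this assumption, since it starts from Parseval's identity. Under the rank form of well-behavior, a proper subspace carries at most half of the Thorin mass. Then $\gamma=|\boldsymbol\alpha|$ for $d=1$, and $\gamma\ge|\boldsymbol\alpha|/(2d-2)$ for $d\ge2$. The assumption is thus automatic when $d\le2$ or $|\boldsymbol\alpha|>d-1$.

It can fail otherwise. For $d=3$, take as rows the three coordinate vectors and $(1,1,1)$, each with shape $1/3$. This model is well-behaved, but $V=\{\mathbf 0\}$ gives $\gamma\le4/9$.

## 4. Investigation of the four conditions

Well-behavior implies none of the conditions of Theorem 3.1.1, even when the other three hold. Every model in the examples below is $\varepsilon$-w.b. for all $\varepsilon>0$.

### 4.1. Univariate obstructions

Example 2.2.1 violates only (c). Its behavior is the generic one in dimension one, whatever the scales.

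**Property 4.1.1 (Exact algebraic rate).** *If $d=1$ and $|\boldsymbol\alpha|$ is not an integer, then*
$$a_k\sim\frac{\sqrt2\,\prod_i(2s_i)^{-\alpha_i}}{\Gamma(1-|\boldsymbol\alpha|)}\;k^{-|\boldsymbol\alpha|}\qquad(k\to\infty).$$

This is proved in Appendix A.

**Example 4.1.2 (Unbounded mass).** The family $\mathcal G_{1,1}(2p+1,1)$, for integers $p\ge1$, violates only (d). Here $R(y)=2^{-1/2}4^{-p}(1-y)^{2p}$, so
$$|a_p|=2^{-1/2}4^{-p}\binom{2p}{p}\sim(2\pi p)^{-1/2}.$$
The constant in (1) must therefore grow exponentially with $|\boldsymbol\alpha|$, as it does in (4).

### 4.2. Multivariate obstructions

**Example 4.2.1 (Dependence).** Take unit shapes and the rows $(1,0)$, $(0,1)$, $(1,1)$, an instance of Cherian's construction [4]. The majorities are the three pairs and the full set. The pairs give the solutions $(1,1)$, $(1,0)$ and $(0,1)$, each with a coordinate equal to $1$. The full system has no solution. The model is thus well-behaved, and it violates only (a). Since (a) does not involve $\varepsilon$, Theorem 3.1.1 shows that no exponential rate holds.

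**Example 4.2.2 (An extreme scale).** Take unit shapes and the rows $(1,0)$, $(0,\sigma)$. The only majority is the full set, with solution $(1,1/\sigma)$, so the model is well-behaved for every $\sigma>0$. By (3) and independence,
$$a_{(0,k)}=\frac1{1+\sigma}\Bigl(\frac{1-\sigma}{1+\sigma}\Bigr)^k.$$
For small $\sigma$, only (b) is violated. The decay is exponential, but at an arbitrarily slow rate.

## 5. Conclusion

The exponential bound of [9] does not hold as stated. It holds exactly when the marginals are independent, their Thorin masses are bounded positive integers, and their scales lie in the interval (b). In that case it follows from a coefficientwise bound on the product (3). The estimator of [9] remains consistent whenever the true gamma convolution has a square-integrable density. We have not determined the exact decay of the coefficients for dependent marginals, nor the rate of convergence of the estimator.

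## Appendix A. Proofs of the auxiliary statements

The criterion of Lemma 3.2.2 is a power-counting condition of the kind found in Weinberg [11] and in Avram and Brown [2]. We give a direct proof, which uses the greedy choice of a basis from matroid theory [6].

*Proof of Lemma 3.2.2.* The minimum exists because the ratio takes finitely many values. The characteristic function $\psi$ of the law satisfies
$$|\psi(\mathbf u)|^2=\prod_i\bigl(1+\langle\mathbf s_i,\mathbf u\rangle^2\bigr)^{-\alpha_i}.$$
By Plancherel's theorem, we may study $\psi$ in place of the density.

Suppose that $\psi\in L_2$, and fix $V$. Write $\mathbf u=\mathbf v+\mathbf w$ with $\mathbf v\in V$ and $\mathbf w\in V^\perp$. On $\{\|\mathbf v\|\le1\}$, the factors with $\mathbf s_i\in V$ are bounded below. So, for some $c>0$,
$$|\psi(\mathbf u)|^2\ge c\,(1+\|\mathbf w\|^2)^{-\sum_{i:\,\mathbf s_i\notin V}\alpha_i}.$$
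Integrability in $\mathbf w$ forces $2\sum_{i:\,\mathbf s_i\notin V}\alpha_i>d-\dim V$. Hence $\gamma>1/2$.

Conversely, suppose that $\gamma>1/2$. The rows then span $\mathbb R^d$. Let $\mathcal B$ be the collection of index sets $J$ such that $(\mathbf s_i)_{i\in J}$ is a basis. We claim that for all $\lambda_1,\dots,\lambda_n\ge0$, some $J\in\mathcal B$ satisfies
$$\sum_{i=1}^n\alpha_i\lambda_i\ge\gamma\sum_{i\in J}\lambda_i.\tag{6}$$
To build $J$, scan the rows by increasing $\lambda_i$, and keep each row that is independent of those already kept. For $z\ge0$, the kept rows with $\lambda_i\le z$ form a basis of $V_z=\operatorname{span}\{\mathbf s_i:\lambda_i\le z\}$. Therefore
$$\sum_{i:\,\lambda_i>z}\alpha_i\ \ge\sum_{i:\,\mathbf s_i\notin V_z}\alpha_i\ \ge\ \gamma\,(d-\dim V_z)=\gamma\,\#\{i\in J:\lambda_i>z\}.$$
Integrating over $z\ge0$ gives (6).

Fix $\theta\in\,]1/2,\gamma[$. For $(\boldsymbol\alpha',\mathbf s')$ close to $(\boldsymbol\alpha,\mathbf s)$, we have $\boldsymbol\alpha'\ge(\theta/\gamma)\boldsymbol\alpha$, and the submatrices $\mathbf s'_J$, $J\in\mathcal B$, remain invertible. Let $\psi'$ be the corresponding characteristic function. Applying (6) with $\lambda_i=\ln(1+\langle\mathbf s_i',\mathbf u\rangle^2)$ gives
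$$|\psi'(\mathbf u)|^2\le G_{\mathbf s'}(\mathbf u):=\sum_{J\in\mathcal B}\prod_{i\in J}\bigl(1+\langle\mathbf s'_i,\mathbf u\rangle^2\bigr)^{-\theta}.$$
A linear change of variables in each term shows that
$$\int_{\mathbb R^d}G_{\mathbf s'}=\Bigl(\int_{\mathbb R}(1+v^2)^{-\theta}\,dv\Bigr)^d\sum_{J\in\mathcal B}|\det\mathbf s'_J|^{-1}<\infty.$$
Thus $\psi'\in L_2$ on a neighborhood of $(\boldsymbol\alpha,\mathbf s)$.

As $(\boldsymbol\alpha',\mathbf s')\to(\boldsymbol\alpha,\mathbf s)$, we have $\psi'\to\psi$ and $G_{\mathbf s'}\to G_{\mathbf s}$ pointwise, and $\int G_{\mathbf s'}\to\int G_{\mathbf s}$. Fatou's lemma, applied to $2G_{\mathbf s'}+2G_{\mathbf s}-|\psi'-\psi|^2\ge0$, gives $\|\psi'-\psi\|_2\to0$. ∎

*Proof of Property 4.1.1.* This is an instance of Darboux's method. Let $\beta=|\boldsymbol\alpha|$ and write (3) as $R(y)=(1-y)^{\beta-1}\sum_lc_ly^l$. Since all $|q_i|<1$, the $c_l$ decay geometrically, and $\sum_lc_l=\sqrt2\prod_i(2s_i)^{-\alpha_i}$. The coefficients of $(1-y)^{\beta-1}$ are
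$$b_k=\frac{\Gamma(k+1-\beta)}{\Gamma(1-\beta)\,k!}\sim\frac{k^{-\beta}}{\Gamma(1-\beta)}.$$
For $0\le l\le k$, we have $k\le(1+l)(1+k-l)$, so $k^\beta|b_{k-l}|\le C(1+l)^\beta$ for some constant $C$. Dominated convergence in $k^\beta a_k=\sum_{l\le k}c_l\,k^\beta b_{k-l}$ gives the result. ∎
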